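# The Price of Random Exploration in Bayesian Optimization: Minimax Regret of Uniform Sampling with Domain Shrinking

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider kernel-based bandit optimization on $[0,1]^d$ by algorithms that draw each query uniformly from a shrinking region that retains the maximizer. Salgia, Vakili and Zhao obtained order-optimal regret with this methodology under a regularity condition on the level sets of the objective. We ask what it can achieve without such a condition, using the best possible shrinking rule. We determine its minimax regret up to logarithmic factors for every Matérn smoothness $\nu$ and every dimension, with and without noise. The answer is the usual rate with $d/\nu$ replaced by
$$\max_{j\in\{0,\dots,d\}}\Big\{\frac{d-j}{\nu}+\frac{j}{j+1}\Big\}.$$
With noise, the methodology is therefore order-optimal if and only if $\nu\le2$. Without noise, polylogarithmic regret requires $\nu\ge\lfloor(d+1)^2/4\rfloor$ instead of $\nu\ge d$. For the squared exponential kernel with noise, the regret exponent is $(2d+1)/(3d+2)$ instead of $1/2$. The upper bounds rest on a Remez-type inequality that holds on arbitrary level sets outside a small exceptional set.

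## 1 Introduction

### 1.1 Random Exploration with Domain Shrinking

We consider the sequential maximization of an unknown function $f$ in the reproducing kernel Hilbert space (RKHS) of a known kernel on $\mathcal X=[0,1]^d$. The learner queries $x_1,\dots,x_T$, observes possibly noisy values, and incurs the cumulative regret
$$R(T)=\sum_{t=1}^T\Delta_f(x_t),\qquad \Delta_f(x):=\max_{\mathcal X}f-f(x).$$

Salgia, Vakili and Zhao (2024) proposed a simple approach: maintain an active region, sample from it uniformly, and shrink it as evidence accumulates. Their algorithm, REDS, needs no acquisition function. They proved order-optimal regret under two structural assumptions. The kernel eigenfunctions are uniformly bounded, and every level set of $f$ has boundedly many components, each bi-Lipschitz equivalent to $\mathcal X$ with uniform normalized constants.

The second assumption makes their constants depend on $f$, whereas the benchmark minimax rates are uniform over an RKHS ball. This difference could be due to the analysis, to the particular elimination rule, or to uniform sampling itself. We therefore ask: *what is the smallest worst-case regret that uniform sampling can achieve with any rule for shrinking the domain?*

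### 1.2 Main Results

We call an algorithm *REDS-type* if it samples uniformly from nested regions and retains the maximizer with probability at least $1/2$ (Definition 2.2). Define
$$\alpha(u):=\begin{cases}\dfrac{u+1}{u+2}&\text{with noise},\\[2mm] \max\{0,\,1-1/u\}&\text{without noise},\end{cases}\qquad D:=\max_{j\in\{0,\dots,d\}}\Big\{\frac{d-j}{\nu}+\frac{j}{j+1}\Big\}.\tag{1}$$
For the Matérn kernel, the minimax regret over all algorithms is known to be $T^{\alpha(d/\nu)}$ up to logarithmic factors. We show that over REDS-type algorithms it is $T^{\alpha(D)}$, again up to logarithmic factors.

We have $D=d/\nu$ exactly when $\nu\le2$. The maximizing index in (1) increases by one at each of $\nu=2,6,12,\dots,d(d+1)$, and further smoothness gives no improvement in the exponent. In particular, with noise, every REDS-type algorithm is polynomially suboptimal for the Matérn-$5/2$ kernel. The same holds for the squared exponential (SE) kernel. For $\nu>3$, a polynomial loss remains if the uniform measure is replaced by any other base measure.

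The lower bound comes from the interaction of a plateau and a ridge. A plateau of plausible maximizers must stay active, which limits the number of samples per unit volume to $O(T)$. A higher point hidden on a thin ridge can then be found only by keeping a tube of suboptimal points around the ridge. The index $j$ in (1) is the codimension of the ridge.

The upper bound is the harder direction, since it must show that no geometry is worse than a flat ridge. We prove that any level set contains enough volume for local polynomial prediction at all but a few of its near-optimal points. Our algorithm delays elimination near those points. It needs no assumption on level sets or eigenfunctions, so for $\nu\le2$ it makes random exploration order-optimal over the whole RKHS ball.

### 1.3 Related Work

For the unrestricted noisy rates, see Scarlett et al. (2017) and Li and Scarlett (2022). For the noise-free rates, see Bull (2011), Iwazaki and Takeno (2025) and Iwazaki (2025). Liu (2027) recently proved bounded noise-free regret at $\nu=d$. The algorithms attaining these cumulative regret bounds choose queries by maximizing a posterior variance or an upper confidence bound.

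Random sampling on a fixed regular domain is well understood (Krieg and Sonnleitner, 2024; Kim et al., 2026). Uniform sampling from shrinking sets goes back at least to pure adaptive search (Zabinsky and Smith, 1992) and underlies the Lipschitz method of Malherbe and Vayatis (2017). Analyses that exploit higher smoothness on data-dependent regions assume that level sets or decision regions are regular (Wang et al., 2019; Hu et al., 2022; Salgia et al., 2024). The closest antecedent of our algorithm is that of Wang et al., who enlarge candidate sets to permit local regression. They study simple regret, where the suboptimality of the added points is not charged. We know of no earlier lower bound specific to the REDS-type class.

We borrow several ideas. Low regret on one instance limits exploration on another, as in lower bounds for adaptation (Hadiji, 2019). Suboptimal actions can be worth keeping for their information (Lattimore and Szepesvári, 2017). We use barycentric spanners (Awerbuch and Kleinberg, 2004) and remove them repeatedly, as in coreset peeling (Agarwal et al., 2008). Lemma A.2 is a form of Vitushkin's covering bound, proved as in Friedland and Yomdin (2013). Remez inequalities away from the singularities of algebraic sets appear in Brudnyi (1999) and Yomdin (2011). Theorem 3.3 instead counts exceptional points uniformly over an RKHS ball.

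## 2 Problem Statement

Throughout, $L:=\log T$ and $T$ is sufficiently large. The threshold for $T$ and the positive constants $c,C$ depend only on $d$, the kernel, the norm bound and the noise variance. Distances are in $\ell_\infty$. Boxes and cubes are closed and axis-parallel.

### 2.1 RKHS and Local Polynomials

Let $k$ be a Matérn or SE kernel with $k(x,x)=1$, and let $\|\cdot\|$ be its RKHS norm. The Matérn RKHS is norm-equivalent to the restriction of $H^{\nu+d/2}(\mathbb R^d)$ to $\mathcal X$, and the SE RKHS embeds continuously in each of these spaces (Wendland, 2004, Chapter 10). For the SE kernel we set $\nu:=d(d+1)$, so that $D=d/(d+1)$.

Let $\mathcal P$ be the space of polynomials of degree at most $\lfloor\nu\rfloor$, and let $N:=\dim\mathcal P$. The following standard lemma is proved in Appendix A.1.

**Lemma 2.1.** *Let $\|g\|\le1$ and $0<h\le1$. On the intersection of $\mathcal X$ with any cube of side $2h$, $g$ is within $Ch^\nu$ of an element of $\mathcal P$. There is also a smooth $g_h$ with*
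$$\|g-g_h\|_\infty\le Ch^\nu,\qquad \|\nabla^qg_h\|_\infty\le C\log(e/h)\max\{1,h^{\nu-q}\}\quad(q=1,2).$$

We also use two elementary facts.

**(P1)** There is $c_0>0$ such that, for every box and every $p\in\mathcal P$, $|p|$ is at least half its maximum over the box on a fraction $c_0$ of the box. This follows by rescaling to the unit cube, where $\|\nabla p\|_\infty\le C\|p\|_\infty$.

**(P2)** Every nonempty compact set $E$ has a *spanner*: a subset $E'$ of at most $N$ points with $\max_E|p|\le N\max_{E'}|p|$ for all $p\in\mathcal P$. To obtain one, maximize the absolute interpolation determinant for a basis of $\mathcal P|_E$ and apply Cramer's rule.

### 2.2 Problem Formulation

We assume $\|f\|\le B$. A query $x_t$ returns $f(x_t)$ plus independent Gaussian noise of variance $\tau\ge0$. The noise-free setting is $\tau=0$. Algorithms may know $k,B,\tau$ and $T$.

**Definition 2.2.** An algorithm is *REDS-type* if it has the following properties.

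1. It produces sets $\mathcal X\supseteq A_1\supseteq\dots\supseteq A_T$ of positive volume. The indicator of $x\in A_t$ is a measurable function of $x$, the observations before time $t$, and internal randomness.
2. Given the past, $x_t$ is uniform on $A_t$.
3. If $\|f\|\le B$ and $f$ has a unique maximizer $x^*$, then $\mathbb P_f(x^*\in A_T)\ge1/2$.

We write $R^*(T)$ for the infimum of $\sup_{\|f\|\le B}\mathbb E_fR(T)$ over these algorithms.

The third condition is the usual correctness requirement of an elimination rule. Without it, a union of tiny cubes could imitate any deliberately chosen design. Algorithm 1 of Salgia et al. (2024) has this form. A footnote there prescribes sampling disjoint regions separately, a variant we discuss in Section 4.3.

### 2.3 Preliminaries on Gaussian Processes

Given $n$ observations $\mathbf y$, let $\mathbf K$ be the Gram matrix and $\mathbf k_z=(k(x_i,z))_{i\le n}$. The posterior mean and variance are
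$$\mu(z)=\mathbf k_z^\top(\mathbf K+\tau I)^{-1}\mathbf y,\qquad \sigma^2(z)=1-\mathbf k_z^\top(\mathbf K+\tau I)^{-1}\mathbf k_z .$$
We use the dual formula
$$\sigma(z)=\sup\Big\{g(z):\|g\|^2+\tau^{-1}\sum_ig(x_i)^2\le1\Big\}.\tag{2}$$
For $\tau=0$, the constraint means $\|g\|\le1$ and $g(x_i)=0$ for all $i$. If the queries are independent of the noise, then for each fixed $z$, with probability at least $1-\delta$,
$$|f(z)-\mu(z)|\le\big(B+\sqrt{2\log(2/\delta)}\big)\sigma(z)\tag{3}$$
(Vakili et al., 2021, Theorem 1). For $\tau=0$ this holds deterministically.

## 3 The Predictive Performance of Random Exploration on Level Sets

Uniform samples from a set predict well at $z$ if no polynomial can be large at $z$ and small on nearly all of the set around $z$. The following Remez-type property makes this precise.

**Definition 3.1.** A set $E\subseteq\mathcal X$ *$(h,v,K)$-supports* $z\in\mathcal X$ if, for every $p\in\mathcal P$,
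$$\operatorname{vol}\{x\in E:\|x-z\|_\infty\le h,\ K|p(x)|\ge|p(z)|\}\ge v .$$

**Lemma 3.2.** *Draw $n\le T$ independent uniform points from $E$. Let $h\le1$, $K\ge1$ and $M:=nv/\operatorname{vol}E\ge L^2$. With probability at least $1-T^{-3}$, every $z$ that is $(h,v,K)$-supported by $E$ satisfies*
$$\sigma(z)\le CK\big(h^\nu+\sqrt{\tau/M}\big).$$

A level set can fail to support points on thin ridges, in cusps and in small components. The next theorem bounds how many such points there are.

**Theorem 3.3.** *Let $\|f\|\le1$, $\eta\le1$ and $T^{-2}\le\epsilon\le\eta/L$. Put $h=\epsilon^{1/\nu}$ and $v=\epsilon^DL^{-2d-1}$. The points of $\{\Delta_f\le\eta/4\}$ that are not $(2h,v,L)$-supported by $\{\Delta_f\le\eta\}$ can be covered by at most $C\epsilon^{1-D}/\eta$ cubes of side $h$.*

Suppose that we keep volume of about $v$, with gap $O(\eta)$, near each of these cubes. By the theorem, the integral of the gap over everything kept is $O(\epsilon)$, however large $\eta$ is.

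*Proof sketch.* On a box of side about $\eta^{1/\nu}$, we replace the level set by that of a polynomial. The unsupported points then lie in a semialgebraic set of bounded complexity. Peeling spanners shows that this set has no large local projection onto any sufficiently large set of coordinates. Vitushkin's bound converts this into a lower-dimensional covering estimate. Summing over boxes produces the exponent $D$. The full proof is in Appendix A.

## 4 The Guarded REDS Algorithm

### 4.1 Description

We rescale the observations so that $B=1/2$, which gives $\Delta_f\le1$. For $r\ge0$, set
$$\eta_r=8^{1-r},\quad \epsilon_r=\frac{\eta_r}{L^3},\quad h_r=\epsilon_r^{1/\nu},\quad v_r=\frac{\epsilon_r^D}{L^{2d+1}},\quad \lambda_r=\frac{L^2+\tau\epsilon_r^{-2}}{v_r}.$$
Let $\bar r=O(L)$ be the first index with $\eta_{\bar r}\le T^{\alpha(D)-1}$. Divide $\mathcal X$ into cubic *cells* of side $\zeta=T^{-\lceil3+2D+3/\nu\rceil}$.

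The *$s$-core* of a union of cells is constructed as follows. Take a spanner of the union of the remaining cells, and remove at most $N$ of these cells that together contain it. Do this $\lceil Lv_s/\zeta^d\rceil$ times, or until no cell remains. The core is the union of the removed cells.

The algorithm maintains estimates $S_r$ of the level sets $\{\Delta_f\le\eta_r\}$. It also keeps *guards* $G_{r,s}$, which are small sets reserved in epoch $r$ for use in a later epoch $s$. They must be reserved in advance because eliminated points cannot return.

**Algorithm 1 (Guarded REDS).** Set $S_0=S_1=\mathcal X$, and stop as soon as $T$ queries have been made. For $r=1,\dots,\bar r$:

1. Set $\mathcal X_r=S_{r-1}\cup\bigcup_{1\le\ell<r\le s\le\bar r}G_{\ell,s}$.
2. Query $\lceil\lambda_r\operatorname{vol}\mathcal X_r\rceil$ independent uniform points of $\mathcal X_r$. Compute the posterior mean $\mu_r$ from these observations alone.
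3. Let $S_{r+1}$ consist of the cells of $S_r$ whose center $z$ satisfies $\mu_r(z)\ge\max_{z'}\mu_r(z')-\frac32\eta_{r+1}$, where $z'$ ranges over the cell centers of $S_r$.
4. For each $s$ with $r<s\le\bar r$, consider the cell centers of $S_{r+1}$ that $S_r$ does not $(2h_s,v_s,L)$-support. Choose a maximal subset $Z_{r,s}$ of them with pairwise distances greater than $h_s$.
5. For each $z\in Z_{r,s}$, take the $s$-core of those cells of $S_{r-1}$ that come within $3h_s$ of $z$. Let $G_{r,s}$ be the union of these cores.

After epoch $\bar r$, draw all remaining queries uniformly from $S_{\bar r}$.

### 4.2 Performance Analysis

**Theorem 4.1.** *For every Matérn or SE kernel and every $\tau\ge0$, Guarded REDS is REDS-type. It retains all maximizers with probability at least $1-1/T$, and*
$$\sup_{\|f\|\le B}\mathbb E_fR(T)\le T^{\alpha(D)}L^C.$$

**Theorem 4.2.** *For every Matérn kernel and every $\tau\ge0$, we have $R^*(T)\ge cT^{\alpha(D)}$. For the SE kernel and $\tau>0$, we have $R^*(T)\ge T^{\frac{2d+1}{3d+2}-o(1)}$.*

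The proofs are in Appendices B and C. Together they determine the regret exponent of the class.

**Corollary 4.3.** *For the Matérn kernel, the following hold up to logarithmic factors.*

1. *With noise, an order-optimal REDS-type algorithm exists if and only if $\nu\le2$.*
2. *Without noise, one exists if and only if $\nu\le2$ or $\nu\ge\lfloor(d+1)^2/4\rfloor$. Moreover, $R^*(T)$ is polylogarithmic if and only if the latter condition holds.*

*Proof.* The $j$th term of (1) exceeds $d/\nu$ exactly when $j\ge1$ and $\nu>j+1$. It exceeds $1$ exactly when $\nu<(d-j)(j+1)$, and the maximum of this product over $j$ is $\lfloor(d+1)^2/4\rfloor$. ∎

### 4.3 Other Sampling Schemes

The ridges used for Theorem 4.2 lie on faces of the cube, which suggests giving the boundary more weight. This cannot remove the loss when $\nu>3$, because interior ridges also obstruct learning.

**Theorem 4.4.** *In Definition 2.2, replace volume by a Borel probability measure $\varrho$, so that $x_t\sim\varrho(\cdot\mid A_t)$. The measure may depend on $T$. If $\tau=0$, assume it has no atoms. For the Matérn kernel, every such algorithm has worst-case expected regret at least $cT^{\alpha(D')}$, where $c$ does not depend on $\varrho$ and*
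$$D'=\max_{j\in\{0,\dots,d\}}\Big\{\frac{d-j}\nu+\frac j{j+2}\Big\}.$$

Nor does it suffice to sample well-separated regions separately.

**Proposition 4.5.** *Let the kernel be Matérn with $\nu\le d(d+1)$. Suppose an algorithm has nested active regions and, whenever $\|f\|\le B$, retains all maximizers with probability at least $1/2$. At each step it splits $A_t$ into groups at mutual distance at least $1/L$, selects a group by any rule, and samples uniformly from it. Its worst-case expected regret is at least $cT^{\alpha(D)}$.*

**Remark 4.6.** Our hard functions depend on $T$, as is usual in minimax lower bounds. The results are thus consistent with the $f$-dependent guarantees of Salgia et al. (2024). They also do not cover separate sampling of arbitrarily close components, which with an unrestricted shrinking rule can imitate deliberate designs.

## 5 Numerical Comparison

Table 1 evaluates the exponents for several kernels. The loss is small for Matérn-$5/2$ and larger for smoother kernels in higher dimensions. For example, at $\nu=d$ without noise, the unrestricted regret is bounded (Liu, 2027), while the REDS-type exponent tends to $1/2$ as $d\to\infty$.

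| Kernel | $d$ | Noisy, unrestricted | Noisy, REDS-type | Noise-free, unrestricted | Noise-free, REDS-type |
|---|---|---|---|---|---|
| Matérn-3/2 | 3 | 3/4 | 3/4 | 1/2 | 1/2 |
| Matérn-5/2 | 1 | 7/12 | 3/5 | 0 | 0 |
| Matérn-5/2 | 3 | 11/16 | 23/33 | 1/6 | 3/13 |
| Matérn-6 | 6 | 2/3 | 7/10 | 0 | 1/4 |
| SE | 2 | 1/2 | 5/8 | 0 | 0 |
| SE | 6 | 1/2 | 13/20 | 0 | 0 |

*Table 1: Exponent of $T$ in the minimax regret.*

## 6 Conclusion

We determined the minimax regret exponent of uniform exploration with domain shrinking for all Matérn and SE kernels on the cube. The methodology loses at most logarithmic factors up to smoothness two. Beyond that, its rate is governed by $D$ instead of $d/\nu$. Guarded REDS serves to identify this exponent, and we have not optimized its logarithmic factors or its running time. It remains open whether the best base measure attains the bound in Theorem 4.4.

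## Appendix A: Proof of Theorem 3.3

Write $\Delta=\Delta_f$. For a set $I$ of coordinates, let $\pi_I$ be the projection onto $\mathbb R^I$. Volumes of projections are $|I|$-dimensional, and a nonempty subset of $\mathbb R^\emptyset$ has volume one. Let $\operatorname{cov}(Z,h)$ be the least number of cubes of side $h$ that cover $Z$.

A *semialgebraic family* is a family of sets defined by one first-order formula over the ordered field of reals, with real parameters. Its members are semialgebraic, have boundaries of measure zero, and have a number of connected components bounded independently of the parameters (van den Dries, 1998, Chapters 2–4). Projections, boundaries and coordinate sections of its members again form such families.

Put $H=c\eta^{1/\nu}$, with $c$ small enough that both approximation errors in Lemma 2.1 at scale $H$ are at most $\eta/8$. Since $\epsilon\le\eta/L$, we have $h\le H$. For $J\subseteq\{1,\dots,d\}$, define
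$$w_i=\min\{\eta,h\}\quad(i\in J),\qquad w_i=\min\{\sqrt\eta,h\}\quad(i\notin J).$$
We use three lemmas, whose proofs follow that of the theorem.

**Lemma A.1.** *Suppose $\Delta(y)\le\eta/2$ and $y_i\in[h,1-h]$ for all $i\notin J$. Then $\Delta(x)\le\eta$ for every $x\in\mathcal X$ with $|x_i-y_i|\le w_i/L^2$ for all $i$.*

**Lemma A.2.** *For each semialgebraic family in $\mathbb R^q$ there is $C_1$ such that every bounded member $Z$ and every $t>0$ satisfy*
$$\operatorname{cov}(Z,t)\le C_1\sum_{I\subseteq\{1,\dots,q\}}t^{-|I|}\operatorname{vol}(\pi_IZ).$$

**Lemma A.3.** *Let $j_1,j_2\ge0$ be integers with $j=j_1+j_2\le d$. If*
$$h^{d-j}\min\{\eta,h\}^{j_1}\min\{\sqrt\eta,h\}^{j_2}<\epsilon^D,$$
*then $\eta^{-j_2/\nu}h^{-(d-j)}\le\epsilon^{1-D}/\eta$.*

**Step 1: localization.** Divide $[0,1]$ into the end intervals $[0,h]$ and $[1-h,1]$ and $O(1/H)$ intervals of length at most $H$ between them. The products of these intervals are boxes covering $\mathcal X$. The *type* $J$ of a box is the set of coordinates in which it uses an end interval. At most $CH^{-(d-|J|)}$ boxes have type $J$.

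Fix a box $V$ of type $J$. Choose $P\in\mathcal P$ with $|P-\Delta|\le\eta/8$ on $V$, and put $Y=\{y\in V:P(y)\le3\eta/8\}$. Then
$$V\cap\{\Delta\le\eta/4\}\subseteq Y\subseteq\{\Delta\le\eta/2\}.$$
Call a set $I$ of coordinates *wide* if $h^{|I|}\prod_{i\notin I}w_i\ge\epsilon^D$. For $z\in Y$ and $p\in\mathcal P$, let
$$W(z,p)=\{y\in Y:\|y-z\|_\infty\le h,\ N|p(y)|\ge|p(z)|\}.$$
Call $z\in Y$ *good* if, for every $p$, there is a wide $I$ such that $\pi_IW(z,p)$ contains a cube of side $\gamma h$. The constant $\gamma\in(0,1)$ is chosen in Step 3. For $I=\emptyset$ the containment always holds, since $z\in W(z,p)$.

Let $Z$ be the set of points of $Y$ that are not good. There are finitely many possibilities for the collection of wide sets. Hence $Z$ belongs to a semialgebraic family that depends only on $d$ and $\nu$, with $\gamma$ among its parameters. In particular, its constant $C_1$ in Lemma A.2 does not depend on $\gamma$.

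**Step 2: good points are supported.** Fix a good $z$, a polynomial $p$ and a corresponding wide $I$. Choose points $y\in W(z,p)$ whose projections form a grid with spacing $2w_i/L^2$ in each coordinate $i\in I$. We can take at least $\prod_{i\in I}\gamma hL^2/(2w_i)$ such points.

To each $y$ attach a box in $\mathcal X$ with vertex $y$ and side lengths $w_i/L^2$. These boxes have disjoint interiors and lie within $2h$ of $z$. By Lemma A.1 they lie in $\{\Delta\le\eta\}$. Their total volume is at least
$$(\gamma/2)^dL^{-2d}h^{|I|}\prod_{i\notin I}w_i\ge(\gamma/2)^dL^{-2d}\epsilon^D=(\gamma/2)^dLv.$$
By (P1), $|p|\ge|p(z)|/(2N)$ on a fraction $c_0$ of each box. For large $T$, the set $\{\Delta\le\eta\}$ therefore $(2h,v,L)$-supports $z$.

**Step 3: local projections of $Z$ are small.** Put $\theta=2^{-d-1}/C_1$. We claim that, for $\gamma$ small enough,
$$\operatorname{vol}\pi_I(Z\cap Q)\le\theta h^{|I|}\quad\text{for every wide }I\text{ and every cube }Q\text{ of side }h.\tag{4}$$
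If $\emptyset$ is wide, then $Z$ is empty. So let $q=|I|\ge1$, and suppose that (4) fails.

By averaging, some translate of the lattice $\gamma h\mathbb Z^I$ has at least $\theta\gamma^{-q}$ points in $\pi_I(Z\cap Q)$. Lift each of them to one point of $Z\cap Q$. Repeatedly remove a spanner from this finite set until it is empty. This produces at least $\theta\gamma^{-q}/N$ disjoint spanners. Let $z$ belong to the last one.

Fix any $p\in\mathcal P$. The point $z$ was present whenever a spanner was chosen, so each spanner contains a point of $W(z,p)$. Thus $F=\pi_IW(z,p)$ contains at least $\theta\gamma^{-q}/N$ lattice points.

The boundary $\partial F$ has measure zero, lies in a cube of side $2h$, and belongs to a fixed semialgebraic family. Lemma A.2 with $t=\gamma h$ gives $\operatorname{cov}(\partial F,\gamma h)\le C\gamma^{1-q}$. Hence $\partial F$ meets at most $C_2\gamma^{1-q}$ of the cubes of side $\gamma h$ centered at lattice points, where $C_2$ depends only on $d$ and $\nu$.

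Fix $\gamma<\theta/(NC_2)$. Then one of these cubes has its center in $F$ and misses $\partial F$, so it lies in $F$. Since $p$ was arbitrary, $z$ is good. This contradicts $z\in Z$ and proves (4).

**Step 4: counting.** Applying (4) to a minimal cover of $Z$ gives $h^{-|I|}\operatorname{vol}\pi_IZ\le\theta\operatorname{cov}(Z,h)$ for wide $I$. For the other $I$, we use $\operatorname{vol}\pi_IZ\le\operatorname{vol}\pi_IV\le h^{|I\cap J|}H^{|I\setminus J|}$. Lemma A.2 then yields
$$\operatorname{cov}(Z,h)\le\tfrac12\operatorname{cov}(Z,h)+C_1\sum_{I\text{ not wide}}(H/h)^{|I\setminus J|}.$$
Absorb the first term and sum over the boxes $V$. Write $j_1=|J|$, $j_2=d-|I\cup J|$ and $j=j_1+j_2$. Each pair $(J,I)$ with $I$ not wide contributes at most
$$CH^{-(d-j_1)}(H/h)^{d-j}\le C\eta^{-j_2/\nu}h^{-(d-j)}.$$
Since $I$ is not wide and every $w_i\le h$, the hypothesis of Lemma A.3 holds. There are at most $4^d$ pairs, so the total is at most $C\epsilon^{1-D}/\eta$. ∎

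### A.1 Proofs of Auxiliary Lemmas

**Proof of Lemma A.1.** Let $\tilde\Delta=\max f-f_H$, with $f_H$ from Lemma 2.1, and let $w=\min\{\sqrt\eta,h\}$. Then $|\tilde\Delta-\Delta|\le\eta/8$ and $w_i\le w$ for all $i$. Since $h\le H$,
$$\|\nabla\tilde\Delta\|_\infty\le\frac{CL\eta}{\min\{\eta,h\}},\qquad \|\nabla^2\tilde\Delta\|_\infty\le\frac{CL\eta}{w^2}.$$
For $i\in J$, the first bound gives $w_i|\partial_i\tilde\Delta(y)|\le CL\eta$. For $i\notin J$, both points $y\pm we_i$ lie in $\mathcal X$, where $\tilde\Delta\ge-\eta/8$. Taylor's formula then gives the same bound. A second application of Taylor's formula gives $\tilde\Delta(x)\le\tilde\Delta(y)+C\eta/L$. Hence $\Delta(x)\le3\eta/4+C\eta/L\le\eta$. ∎

**Proof of Lemma A.2.** Take a grid of mesh $t$. For each grid cube meeting $Z$, choose a closed face of least dimension that meets $Z$, allowing the cube itself. The relative boundary of this face misses $Z$. Its relative interior therefore contains a whole component of $Z\cap\Pi$, where $\Pi$ is its affine hull.

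Each section $Z\cap\Pi$ has boundedly many components, and each face belongs to at most $2^q$ cubes. So the number of cubes meeting $Z$ is at most a constant times the number of grid flats $\Pi$ meeting $Z$. Such a flat has the form $\pi_I^{-1}(a)$ for a grid point $a\in\pi_IZ$. Averaged over translations of the grid, the number of such points is $t^{-|I|}\operatorname{vol}\pi_IZ$. ∎

**Proof of Lemma A.3.** Write $\eta=\epsilon^b$ with $b\in[0,1]$, and put $u=D-(d-j)/\nu$. The hypothesis reads
$$j_1\max\{b,1/\nu\}+j_2\max\{b/2,1/\nu\}>u,$$
and the conclusion reads $b(1-j_2/\nu)\ge1-u$. By (1),
$$u\ge\frac{j-q}\nu+\frac q{q+1}\qquad(q=0,\dots,d).\tag{5}$$

First suppose $b\le2/\nu$. By (5) with $q=0$ and $q=j_1$,
$$j_1\max\{b,1/\nu\}>u-j_2/\nu\ge j_1\max\{1/\nu,\,1/(j_1+1)\}.$$
Thus $b>1/(j_1+1)$. Using $b\le1$ and (5) with $q=j_1$, we obtain $b(1-j_2/\nu)\ge1/(j_1+1)-j_2/\nu\ge1-u$.

Now suppose $b>2/\nu$. Then $\nu>2$ and $b(j-j_2/2)>u\ge0$, so $j\ge1$. There are three cases.

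- If $j\le\nu/2$, then $j-j_2/2\le j(1-j_2/\nu)$. Hence $b(1-j_2/\nu)>u/j\ge1-u$, by (5) with $q=j$.
- If $\nu/2<j<\nu$, then by (5) with $q=1$,
$$b\Big(1-\frac{j_2}\nu\Big)\ge\frac2\nu\Big(1-\frac j\nu\Big)=\frac12-\frac{j-1}\nu+\Big(\frac j\nu-\frac12\Big)\Big(1-\frac2\nu\Big)\ge1-u.$$
- If $j\ge\nu$, then $b(1-j_2/\nu)\ge b(1-j/\nu)\ge1-j/\nu\ge1-u$, by (5) with $q=0$. ∎

**Proof of Lemma 2.1.** Extend $g$ to $H^{\nu+d/2}(\mathbb R^d)$ with bounded norm. Let $g_h$ retain the Fourier frequencies $|\omega|\le1/h$. The Cauchy–Schwarz inequality gives
$$\|g-g_h\|_\infty^2\le C\int_{1/h}^\infty t^{-2\nu-1}dt,\qquad \|\nabla^qg_h\|_\infty^2\le C\Big(1+\int_1^{1/h}t^{2q-2\nu-1}dt\Big).$$
This proves the stated bounds on $g_h$. For $q=\lfloor\nu\rfloor+1$ it gives $\|\nabla^qg_h\|_\infty\le Ch^{\nu-q}$, so a Taylor polynomial of $g_h$ is the required element of $\mathcal P$. ∎

**Proof of Lemma 3.2.** The sets $F$ in Definition 3.1 form a class whose VC dimension $V_0$ depends only on $d$ and $\nu$. Let $P$ and $P_n$ be the sampling and empirical distributions. The relative VC inequality (Boucheron et al., 2005, Theorem 5.1) states that, with probability at least $1-\delta$, every $F$ in the class satisfies
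$$P(F)-P_n(F)\le2\sqrt{P(F)\big(V_0\log(2n+1)+\log(4/\delta)\big)/n}.$$
Take $\delta=T^{-3}$. Since $M\ge L^2$, every such set of volume at least $v$ contains at least $M/2$ samples.

Let $z$ be supported and let $g$ be feasible in (2). Choose $p\in\mathcal P$ within $Ch^\nu$ of $g$ on the points within $h$ of $z$. At least $M/2$ samples there satisfy $K|p(x_i)|\ge|p(z)|$, and one of them has $|g(x_i)|\le\sqrt{2\tau/M}$. Hence
$$g(z)\le Ch^\nu+K\big(Ch^\nu+\sqrt{2\tau/M}\big).\qquad∎$$

## Appendix B: Proof of Theorem 4.1

Since $S_r\subseteq S_{r-1}$ and $G_{r,s}\subseteq S_{r-1}$, the active regions are nested. Each contains at least one cell. For $r\le\bar r$ we have $\epsilon_r\ge T^{-2}$, $\zeta\le h_r$ and $\zeta^d\le v_r$. In particular, an $r$-core has volume at most $2NLv_r$. By Lemma 2.1, the oscillation of $f$ on a cell is at most $CL\zeta^{\min\{\nu,1\}}\le\eta_{\bar r+1}/8$.

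The following two lemmas control the accuracy of the level-set estimates and the cost of the guards.

**Lemma B.1.** *With probability at least $1-1/T$, every $S_r$ constructed by the algorithm satisfies*
$$\{\Delta\le\eta_r\}\subseteq S_r\subseteq\{\Delta\le2\eta_r\}.\tag{6}$$

**Lemma B.2.** *If (6) holds for $S_0,\dots,S_r$, then $\int_{\mathcal X_r}\Delta\le C\eta_r$.*

By Lemma B.1, all maximizers are retained with probability at least $1-1/T$, and failures of (6) contribute at most one to the expected regret.

The hypothesis of Lemma B.2 is determined before epoch $r$. When it holds, the conditional expected regret of that epoch is at most
$$\lambda_r\int_{\mathcal X_r}\Delta+1\le C\lambda_r\eta_r+1\le L^C\big(\eta_r^{1-D}+\tau\eta_r^{-1-D}\big)+1 .$$
Since $T^{\alpha(D)-1}/8\le\eta_r\le1$, this is at most $L^CT^{\alpha(D)}$ in both feedback models. There are $O(L)$ epochs. Under (6), the remaining queries cost at most $2T\eta_{\bar r}\le2T^{\alpha(D)}$. ∎

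### B.1 Proof of Lemma B.1

We first show that, on every run, $\mathcal X_r$ $(5h_r,v_r,L^2)$-supports every cell center $z$ of $S_r$. In the next two paragraphs, "supports" refers to the parameters $(2h_r,v_r,L)$.

If $S_{r-1}$ supports $z$, we are done. Otherwise let $\ell\le r-1$ be the least index for which $S_\ell$ does not support $z$. The set $S_0=\mathcal X$ supports every point, by (P1) and $c_0h_r^d\ge v_r$. Hence $\ell\ge1$, and $S_{\ell-1}$ supports $z$. As $z$ is a cell center of $S_{\ell+1}$, it lies within $h_r$ of some $z'\in Z_{\ell,r}$. Let $E$ be the union of the cells of $S_{\ell-1}$ that come within $3h_r$ of $z'$, and let $E'\subseteq G_{\ell,r}\subseteq\mathcal X_r$ be its $r$-core. All of $E$ lies within $5h_r$ of $z$.

Fix $p\in\mathcal P$. The set
$$F=\{x\in S_{\ell-1}:\|x-z\|_\infty\le2h_r,\ L|p(x)|\ge|p(z)|\}$$
lies in $E$ and has volume at least $v_r$. If $F\subseteq E'$, it provides the required volume. Otherwise some $x\in F$ lies in a cell that was never removed. Then all $\lceil Lv_r/\zeta^d\rceil$ rounds took place, and each removed a cell on which $\max|p|\ge|p(x)|/N$. By (P1),
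$$|p|\ge\frac{|p(z)|}{2NL}\ge\frac{|p(z)|}{L^2}$$
on a subset of $E'$ of volume at least $c_0Lv_r\ge v_r$. This proves the claim.

Now condition on the history before an epoch $r$ that will be completed. Apply Lemma 3.2 with $M\ge L^2+\tau\epsilon_r^{-2}$. With probability at least $1-T^{-3}$, the posterior standard deviation is at most $CL^2\epsilon_r=C\eta_r/L$ at every cell center of $S_r$. There are polynomially many centers. By (3) and a union bound, except with a further probability $T^{-3}$,
$$|\mu_r(z)-f(z)|\le C\eta_r/\sqrt L\le\eta_{r+1}/8$$
at all of them.

Relation (6) is trivial for $r=0,1$. If it holds for $r$, then $S_r$ contains a maximizer. For $x$ in a cell of $S_r$ with center $z$, the error and oscillation bounds give
$$\Big|\max_{z'}\mu_r(z')-\mu_r(z)-\Delta(x)\Big|\le\eta_{r+1}/2 .$$
Step 3 of the algorithm then gives (6) for $r+1$. The total failure probability is at most $2\bar rT^{-3}\le1/T$. ∎

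### B.2 Proof of Lemma B.2

Let $1\le\ell<r\le s\le\bar r$. By (6), $S_{\ell+1}\subseteq\{\Delta\le\eta_\ell/4\}$ and $S_\ell\supseteq\{\Delta\le\eta_\ell\}$. A cube of side $h_s$ contains at most one point of $Z_{\ell,s}$. Theorem 3.3 with $(\eta,\epsilon)=(\eta_\ell,\epsilon_s)$ therefore gives $|Z_{\ell,s}|\le C\epsilon_s^{1-D}/\eta_\ell$.

Since $\Delta\le16\eta_\ell$ on $S_{\ell-1}\supseteq G_{\ell,s}$,
$$\int_{G_{\ell,s}}\Delta\le16\eta_\ell\,|Z_{\ell,s}|\cdot2NLv_s\le C\epsilon_s .$$
Summing over $\ell$ and $s$ gives $\int_{\mathcal X_r}\Delta\le2\eta_{r-1}+C\bar r\epsilon_r\le C\eta_r$. ∎

## Appendix C: Proofs of the Lower Bounds

Fix an algorithm with base measure $\varrho$, which is Lebesgue measure except in Theorem 4.4. Put $\iota(y)=y^2/\tau$ if $\tau>0$, and $\iota(y)=\mathbf 1\{y\ne0\}$ if $\tau=0$.

**Lemma C.1.** *Let $O$ be a Borel set with $\beta:=\varrho(O)/5>0$, and suppose $\mathbb P_{f_0}(a\in A_T)\ge2/5$ for all $a\in O$. Define*
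$$\mathcal E_t=\{\varrho(A_t\cap O)\ge\beta\},\qquad m(U)=\mathbb E_{f_0}\sum_{t=1}^T\mathbf 1_{\mathcal E_t}\mathbf 1\{x_t\in U\}.$$
*Then $m\le(T/\beta)\varrho$ and $\int\Delta_{f_0}\,dm\le\mathbb E_{f_0}R(T)$. If $\Delta_{f_0+g}\ge\epsilon/2$ on $O$ and $\int\iota(g)\,dm\le1/64$, then*
$$\mathbb E_{f_0+g}R(T)\ge\beta T\epsilon/16.$$

*Proof.* On $\mathcal E_t$, the query has density at most $1/\beta$ with respect to $\varrho$. This gives the first bound on $m$, and the second is immediate. By Fubini's theorem, $\mathbb E_{f_0}\varrho(A_T\cap O)\ge\frac25\varrho(O)$, which implies $\mathbb P_{f_0}(\mathcal E_T)\ge1/4$.

The events $\mathcal E_t$ decrease in $t$, and $\mathcal E_t$ is determined before query $t$. Stop the run just before the first query for which $\mathcal E_t$ fails. The stopped run determines whether $\mathcal E_T$ holds.

With noise, the Kullback–Leibler divergence between the stopped runs under $f_0$ and $f_0+g$ equals $\frac12\int\iota(g)\,dm$, and Pinsker's inequality applies. Without noise, the runs can be coupled to agree until a query hits $\{g\ne0\}$, which has probability at most $\int\iota(g)\,dm$. In both cases the total variation distance is at most $1/8$.

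Therefore $\mathbb P_{f_0+g}(\mathcal E_t)\ge1/8$ for all $t$. On $\mathcal E_t$, the query falls in $O$ with conditional probability at least $\beta$, and then costs at least $\epsilon/2$. ∎

### C.1 Proof of Theorems 4.2 and 4.4 for Matérn Kernels

A constant lower bound follows from the first query alone, by considering $f$ and $-f$ for a nonconstant $f$. We may thus assume that the claimed exponent is positive.

Take $\kappa=1$ for Theorem 4.2 and $\kappa=2$ for Theorem 4.4. Let $j$ maximize $u=(d-j)/\nu+j/(j+\kappa)$. For a small constant $c_*$, set
$$\epsilon=c_*T^{\alpha(u)-1},\qquad \eta=\epsilon^{\kappa/(j+\kappa)}.$$
The other constants below do not depend on $c_*$.

**The base function.** After reflecting the cube through its center if necessary, the plateau $O=\mathcal X\setminus[0,1/2)^d$ has $\varrho(O)\ge1/2$. Define
$$\phi(x)=\sum_{i\le j}(x_i-b_i)^\kappa,\qquad b\in[0,1/6]^j,$$
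where $b$ is chosen so that $\phi\ge0$ on $\mathcal X$ and
$$\varrho\{\phi\le\eta\}\le C\eta^{j/\kappa}.\tag{7}$$
For $\kappa=1$ and Lebesgue measure, take $b=0$. For $\kappa=2$, the average of the left side over $b$ is at most $C\eta^{j/2}$ by Fubini's theorem, so a suitable $b$ exists.

Fix a smooth $\chi\ge0$ that equals one on $U=[0,1/3]^d$ and zero on $O$. Let $f_0=-c_1\chi\phi$, with $c_1$ small enough that $\|f_0\|\le B/2$ for every $b$. Its maximum is zero, attained on $O$ and on the ridge $\{\phi=0\}$.

**The plateau is retained.** Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $[-1,1]^d$ and equals one only at the origin. Sobolev scaling gives $\|\psi((\cdot-z)/t)\|\le Ct^{-\nu}$ for $t\le1$.

For $a\in O$ and small $t$, the function $f_0+t^{\nu+1}\psi((\cdot-a)/t)$ has norm at most $B$ and unique maximizer $a$. As $t\to0$, the law of the run under this function converges in total variation to its law under $f_0$. With noise, this follows from uniform convergence of the functions. Without noise, it holds because $\varrho$ has no atoms, so almost surely no query equals $a$. Definition 2.2 now gives $\mathbb P_{f_0}(a\in A_T)\ge1/2$, and Lemma C.1 applies with $\beta\ge1/10$.

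**A hidden peak.** If $\mathbb E_{f_0}R(T)\ge T\epsilon$, we are done. Otherwise split $U$ according to whether $\phi\le\eta$. Lemma C.1 and (7) give
$$m(U)\le CT\eta^{j/\kappa}+\frac{T\epsilon}{c_1\eta}\le CT\epsilon^{j/(j+\kappa)}.$$
Let $g_z=\epsilon\psi((\cdot-z)/h)$, where $h=C\epsilon^{1/\nu}$ is chosen so that $\|g_z\|\le B/2$. There are at least $ch^{-(d-j)}$ points $z\in\{\phi=0\}\cap[0,1/6]^d$ whose bumps have disjoint supports. Within $\mathcal X$, these supports lie in $U$. One of the bumps therefore satisfies
$$m(\operatorname{supp}g_z)\le CT\epsilon^u.\tag{8}$$
It follows that $\int\iota(g_z)\,dm$ is at most $CT\epsilon^{u+2}$ with noise and $CT\epsilon^u$ without noise. In either case it is at most $1/64$ for small $c_*$.

The function $f_0+g_z$ has maximum $\epsilon$ and vanishes on $O$. By Lemma C.1, its expected regret is at least $cT\epsilon$, which is of order $T^{\alpha(u)}$. ∎

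### C.2 Proof of Theorem 4.2 for the SE Kernel

Let $k_0=k(\cdot,0)$. The RKHS contains $k_0p$ for every polynomial $p$ (Steinwart et al., 2006). Fix an integer $n\ge1$, on which constants may now depend. Put
$$\phi(x)=\sum_{i=1}^dx_i,\qquad w(x)=(1-x_1)^n,\qquad f_0=-c_1k_0\phi w^2,\qquad O=\{w\le1/T\}.$$
Then $\beta=T^{-1/n}/5$. For $a\in O$, the function
$$f_a(x)=-c_1k_0(x)\big[\phi(x)(w(x)-w(a))^2+\|x-a\|_2^2/T\big]$$
has unique maximizer $a$. These polynomials have bounded degree and coefficients, so for small $c_1$ both $f_0$ and $f_a$ have norm at most $B/2$. Since $\|f_a-f_0\|_\infty\le C/T$, the divergence between the two runs is at most $C/T$. Hence $\mathbb P_{f_0}(a\in A_T)\ge2/5$, and Lemma C.1 applies.

Recall that $D=d/(d+1)$, and set
$$\epsilon=c_*(\beta/T)^{1/(D+2)},\qquad \eta=\epsilon^{1/(d+1)},\qquad g=\epsilon k_0w.$$
The function $f_0+g$ has norm at most $B$, equals $\epsilon$ at the origin, and is at most $\epsilon/T$ on $O$. Moreover,
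$$g^2\le\epsilon^2\Big(\mathbf 1\{\phi\le\eta\}+\frac{\Delta_{f_0}}{c_1\eta}\Big).$$
If $\mathbb E_{f_0}R(T)<T\epsilon$, this gives $\int\iota(g)\,dm\le CT\epsilon^{D+2}/\beta\le1/64$ for small $c_*$. Thus one of $f_0$ and $f_0+g$ has expected regret at least
$$\beta T\epsilon/16\ge cT^{\frac{2d+1}{3d+2}-\frac2n}.$$
Since $n$ is arbitrary, the theorem follows. ∎

### C.3 Proof of Proposition 4.5

Since $\nu\le d(d+1)$, the maximum in (1) is attained at some $j<d$. Use the construction of Appendix C.1 with this $j$ and $\kappa=1$. The set $\Gamma=O\cup\{\phi=0\}$ is connected and consists of maximizers of $f_0$. Redefine $\mathcal E_t=\{\Gamma\subseteq A_t\}$, so that $\mathbb P_{f_0}(\mathcal E_T)\ge1/2$, and define $m$ as before.

On $\mathcal E_t$, the set $\Gamma$ lies in a single group, of volume at least $1/2$. That group also contains $A_t\cap\{\phi\le\eta\}$, because $\eta<1/L$. Hence $m\{\phi\le\eta\}\le CT\eta^j$.

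Either $\mathbb E_{f_0}R(T)\ge T\epsilon$ and we are done, or (8) follows as before. In the second case, the stopped runs under $f_0$ and $f_0+g_z$ are within $1/8$ in total variation, and $m(\operatorname{supp}g_z)=o(T)$.

Consider the event that $\mathcal E_T$ holds and at most $T/2$ queries fall in $\operatorname{supp}g_z$. By Markov's inequality, it has probability at least $1/2-o(1)$ under $f_0$, and hence at least $1/4$ under $f_0+g_z$. On this event, the regret for $f_0+g_z$ is at least $T\epsilon/2$. ∎
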